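\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hu}{\mathcal H_u}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\HS}{\mathfrak S_2}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\detr}{\det\nolimits_2}

\begin{document}

\title[A Pathwise Criterion for Measure Equivalence]{A Pathwise Criterion for Measure Equivalence of Infinite-Dimensional Continuous Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
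\subjclass[2020]{28C20, 60H07, 34G20, 62F15}
\keywords{functional continuous normalizing flow, Gaussian measure, quasi-invariance, Radon--Nikodym derivative}

\begin{abstract}
A continuous normalizing flow on a Hilbert space need not send a Gaussian measure to an absolutely continuous one. Zhao, Jia and Zhou proved that it does when the vector field is Lipschitz, is bounded in a strong norm, and has a bounded, continuous, trace class derivative. The classical theorems allow Hilbert--Schmidt derivatives, at the price of continuity, uniform bounds or moment conditions. We show that none of these is needed. For a Lipschitz field it suffices that the Cameron--Martin norm of the field and the Hilbert--Schmidt norm of its derivative be integrable in time along almost every trajectory. The Lipschitz condition can also be made pathwise, the Hilbert--Schmidt norm may be taken on the ambient space, and the field need not have an integrable Gaussian divergence. We compute the density and determine when it is positive. For straight-line flows of Lipschitz, strongly monotone maps with symmetric derivative, the criterion is also necessary.
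\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In Bayesian inverse problems on function spaces, priors and posteriors are described by densities relative to a Gaussian measure $\mu_0=\mathcal N(0,\mathcal C_0)$ on a separable Hilbert space $\Hu$ \cite{Stu}. A functional continuous normalizing flow (f-CNF) produces a prior by transporting $\mu_0$ along an ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\frac{dv(t)}{dt}=h(v(t),t),\qquad 0\le t\le T.
\end{equation}
Even linear equations can make the resulting measure singular. One therefore needs conditions on $h$ under which a Radon--Nikodym (RN) derivative exists.

Let $\cH$ be the Cameron--Martin space and $f$ the time-$T$ map. Zhao, Jia and Zhou \cite[Theorem 2.8]{ZJZ} proved that $f_\#\mu_0\sim\mu_0$, and computed the density, for continuous fields with three properties. The field is globally Lipschitz on $\Hu$, the quantity $\|\mathcal C_0^{-1}h\|_{\Hu}$ is bounded, and the derivative $D_{\cH}h$ is bounded and continuous in the trace norm.

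Two older lines of work treat the same question. The first, due to Ramer \cite{Ram} and Kusuoka \cite{Kus}, concerns maps $I+F$ with $F$ valued in $\cH$. It requires that $D_{\cH}F$ be continuous along $\cH$ in the Hilbert--Schmidt norm (the class $\mathcal{HC}^1$), or that $F$ be a contraction along $\cH$ whose derivative has bounded Hilbert--Schmidt norm. See \cite[Theorem 10.1.1]{Ust} for the latter statement and \cite{Bog,UZ} for local versions and extensions.

The second line, begun by Cruzeiro \cite{Cru}, concerns flows and relies on moments under $\mu_0$. Peters \cite{Pet} and Bogachev and Mayer-Wolf \cite{BMW} assume exponential moments of the Gaussian divergence and of the operator norm of the derivative. Ambrosio and Figalli \cite{AF}, Fang and Luo \cite{FL} and Trevisan \cite{Tre} replace the latter by Sobolev or $BV$ regularity, and keep an exponential moment of the divergence for existence. In finite dimensions that moment has been weakened to a subexponential one \cite{CJMO}. The theory of differentiable families of measures \cite{SvW} gives pathwise conditions, but it presupposes an integrable divergence.

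For adapted drifts on Wiener space the situation is simpler. A moment condition such as Novikov's is only a convenience there: absolute continuity already follows when the energy of the drift is finite on almost every path \cite[Chapter 7]{LS}. In this paper we prove a statement of the same kind for \eqref{eq:ode}, where no filtration or stopping time is available. For a Lipschitz field, the role of the energy is played by
\begin{equation}\label{eq:simple}
\int_0^T\Bigl(\|h(v(t),t)\|_{\cH}+\|Dh(v(t),t)\|_2\Bigr)\,dt ,
\end{equation}
where $\|\cdot\|_2$ is a Hilbert--Schmidt norm. The results are as follows.
\begin{enumerate}
\item If \eqref{eq:simple} is finite for almost every initial value, then $f_\#\mu_0\ll\mu_0$, with an explicit density. Equivalence then holds exactly when \eqref{eq:simple} is also finite for almost every terminal value. No continuity of $Dh$, uniform bound or moment is assumed, and the Lipschitz constant may be replaced by a weight that is integrable along trajectories (Theorem \ref{thm:main} and Corollary \ref{cor:lip}).
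\item The Hilbert--Schmidt norm may be computed on $\cH$, on $\Hu$, or on any space of the Hilbert scale between them. The theorem thus covers fields that have no integrable divergence and that agree with no $\cH$-valued Sobolev or $\mathcal{HC}^1$ field on any set of positive measure (Proposition \ref{prop:example}).
\item For straight-line flows of Lipschitz, strongly monotone maps with symmetric derivative, the trajectories on which \eqref{eq:simple} is infinite carry exactly the singular part of $f_\#\mu_0$ (Theorem \ref{thm:sharp}).
\end{enumerate}
The criterion is not necessary for all flows, since rotating infinitely many pairs of Gaussian coordinates preserves $\mu_0$. We also do not construct trajectories of rough fields. Our results therefore do not contain the existence theorems in \cite{Pet,BMW,AF,FL,Tre}.

Section \ref{sec:cnf} states the main theorem. Section \ref{sec:sharp} treats necessity, Section \ref{sec:example} gives the example, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

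\section{Functional Continuous Normalizing Flows}\label{sec:cnf}

\subsection{Basic Setting}

Let $\{e_k\}$ be an orthonormal basis of $\Hu$ with $\mathcal C_0e_k=\lambda_ke_k$ and $\lambda_k>0$. The vectors $\eta_k=\lambda_k^{1/2}e_k$ form an orthonormal basis of $\cH$. The coordinates $\xi_k(u)=\lambda_k^{-1/2}\langle u,e_k\rangle_{\Hu}$ are independent standard normal variables under $\mu_0$. For $0\le s\le1$ let $\cH^s$ be the subspace of $\Hu$ on which
\[
\|u\|_{\cH^s}^2=\sum_k\lambda_k^{-s}\langle u,e_k\rangle_{\Hu}^2
\]
is finite. Thus $\cH^0=\Hu$ and $\cH^1=\cH$. We fix two members $\cE$ and $\cV$ of this scale with
\[
\cH\subset\cV\subset\cE\subset\Hu .
\]
Lipschitz constants are measured in $\cE$. The Hilbert--Schmidt class $\HS$, its norm $\|\cdot\|_2$, the trace norm $\|\cdot\|_1$, the trace and the regularized determinant $\detr$ all refer to $\cV$. The setting of \cite{ZJZ} is $\cE=\Hu$, $\cV=\cH$, and that of \cite{Kus,Cru} is $\cE=\cV=\cH$.

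Let $\Pi_n$ be the projection onto $\cH_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $\Pi_0=0$. It is orthogonal in every $\cH^s$. For a Borel set $K\subset\Hu$ and a map $\Psi:K\to\cH_n$, the \emph{fiber derivative} of $\Psi$ at $u$ is the approximate derivative at $z=0$ of $z\mapsto\Psi(u+z)$, defined on $\{z\in\cH_n:u+z\in K\}$.

The field $h:\Hu\times[0,T]\to\Hu$ is Borel, and any network parameters are fixed and suppressed. A solution of \eqref{eq:ode} is a continuous curve satisfying the integral form of the equation.

\subsection{The Radon--Nikodym Derivative}

We start with a single residual layer, defined on an arbitrary Borel set.

\begin{lemma}\label{lem:layer}
Let $K\subset\Hu$ be Borel, and let $F:K\to\cH$ and $B:K\to\HS$ be Borel maps. Assume the following.
\begin{itemize}
\item[(a)] $\|F(u)-F(w)\|_{\cE}\le\frac12\|u-w\|_{\cE}$ whenever $u,w\in K$ and $u-w\in\cE$.
\item[(b)] For every $n$, the fiber derivative of $\Pi_nF$ equals $\Pi_nB(u)|_{\cH_n}$ at $\mu_0$-almost every $u\in K$.
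\end{itemize}
Then the functions
\begin{equation}\label{eq:deltan}
\delta_nF(u)=\Tr(\Pi_nB(u))-\langle\Pi_nu,\Pi_nF(u)\rangle_{\cH}
\end{equation}
converge in $\mu_0$-measure on $K$ to a finite function $\delta F$. The function
\begin{equation}\label{eq:Lambda}
\Lambda=\detr(I+B)\exp\Bigl(\delta F-\tfrac12\|F\|_{\cH}^2\Bigr)
\end{equation}
is positive almost everywhere on $K$, and every Borel $\varphi\ge0$ satisfies
\begin{equation}\label{eq:sub}
\int_K\varphi(u+F(u))\,\Lambda(u)\,\mu_0(du)\le\int_{\Hu}\varphi\,d\mu_0 .
\end{equation}
\end{lemma}

\begin{remark}
Expression \eqref{eq:Lambda} is Ramer's Jacobian \cite{Ram}, and inequalities of the form \eqref{eq:sub} appear in the work of Feyel and \"Ust\"unel on sub-Jacobians \cite{FU}. The new point is that $\delta F$ exists although $\|F\|_{\cH}$ and $\|B\|_2$ are merely finite. We obtain it from the two finite-dimensional maps $I\pm(\Pi_n-\Pi_m)F$. Their Jacobians serve the purpose that exponential supermartingales serve for It\^o integrals.
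\end{remark}

The next two definitions describe what is measured along a trajectory.

\begin{definition}\label{def:weight}
A \emph{Lipschitz weight} for $h$ is a Borel function $\ell:\Hu\times[0,T]\to[0,\infty]$ such that
\begin{equation}\label{eq:weight}
\|h(u,t)-h(w,t)\|_{\cE}\le\bigl(\ell(u,t)+\ell(w,t)\bigr)\|u-w\|_{\cE}\qquad\text{whenever }u-w\in\cE .
\end{equation}
Suppose $\ell(u,t)<\infty$. An operator $A\in\HS$ is the \emph{derivative} of $h$ at $(u,t)$ if for every $k\in\cV$ there are $k_s\in\cE$, $s>0$, such that as $s\downarrow0$,
\begin{equation}\label{eq:der}
\begin{gathered}
k_s\to k\quad\text{and}\quad\frac{h(u+sk_s,t)-h(u,t)}{s}\to Ak\quad\text{in }\cE,\\
\limsup_{s\downarrow0}\ell(u+sk_s,t)\le\ell(u,t).
\end{gathered}
\end{equation}
\end{definition}

When $\ell$ is constant, this is the G\^ateaux derivative along $\cV$. Inequality \eqref{eq:weight} is Haj\l asz's \cite{Haj}, and its use along trajectories follows Crippa and De Lellis \cite{CDL}. We fix a weight $\ell$ and a Borel set $\mathcal D\subset\Hu\times[0,T]$ on which the derivative exists and is a Borel function $Dh$. Outside $\mathcal D$ we put $\|Dh\|_2=\infty$. Nothing is assumed about the size of $\mathcal D$.

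\begin{definition}
The \emph{action} of a solution $v$ of \eqref{eq:ode} is
\[
\mathcal A(v)=\int_0^T\Bigl(\ell(v(t),t)+\|h(v(t),t)\|_{\cH}+\|Dh(v(t),t)\|_2\Bigr)\,dt\in[0,\infty].
\]
Let $\cX$ be the set of solutions with finite action, and put
\[
\Omega=\{v(0):v\in\cX\},\qquad\Omega'=\{v(T):v\in\cX\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
The sets $\Omega$ and $\Omega'$ are Borel. Each $u\in\Omega$ is the initial value of exactly one $v\in\cX$, and $f(u)=v(T)$ defines a Borel bijection $\Omega\to\Omega'$. With $\cT(u)=f(u)-u$, the limit
\begin{equation}\label{eq:W}
\begin{split}
W(u)=\frac12\|\cT(u)\|_{\cH}^2+\lim_{n\to\infty}\Bigl(&\langle\Pi_nu,\Pi_n\cT(u)\rangle_{\cH}\\
&-\int_0^T\Tr\bigl(\Pi_nDh(v(t),t)\bigr)\,dt\Bigr)
\end{split}
\end{equation}
exists in $\mu_0$-measure on $\Omega$ and is finite. Moreover,
\begin{equation}\label{eq:cov}
\mu_0(f(\Gamma))=\int_\Gamma e^{-W}d\mu_0\qquad\text{for every Borel }\Gamma\subset\Omega .
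\end{equation}
In particular, if $\mu_0(\Omega)=1$, then $f_\#\mu_0\ll\mu_0$. The density vanishes outside $\Omega'$ and satisfies
\[
\frac{df_\#\mu_0}{d\mu_0}(f(u))=e^{W(u)} .
\]
In this case $f_\#\mu_0\sim\mu_0$ if and only if $\mu_0(\Omega')=1$, or equivalently $\int e^{-W}d\mu_0=1$.
\end{theorem}

A Lipschitz field, such as a network with ReLU activations, is differentiable only $\mu_0$-almost everywhere, and the law of $v(t)$ is not known in advance to be absolutely continuous. The first assertion below shows that this causes no circularity.

\begin{corollary}\label{cor:lip}
Let $h(\cdot,t)$ be $L$-Lipschitz on $\Hu$ for all $t$, with $\int_0^T\|h(0,t)\|_{\Hu}dt<\infty$. For $\mu_0$-almost every initial value, and for $\mu_0$-almost every terminal value, $h(\cdot,t)$ has a G\^ateaux derivative $Dh$ at $v(t)$ for almost every $t$. Let $\|Dh\|_2\in[0,\infty]$ be its Hilbert--Schmidt norm on a fixed space $\cV=\cH^s$.
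\begin{itemize}
\item If \eqref{eq:simple} is finite for almost every initial value, then $f_\#\mu_0\ll\mu_0$, with the density of Theorem \ref{thm:main}.
\item In that case, $f_\#\mu_0\sim\mu_0$ if and only if \eqref{eq:simple} is also finite for almost every terminal value.
\end{itemize}
\end{corollary}

\begin{remark}
Under the hypotheses of \cite[Theorem 2.8]{ZJZ}, the integrand of \eqref{eq:simple} with $\cV=\cH$ is bounded, so equivalence follows. Whenever $\int_0^T\|Dh(v(t),t)\|_1dt<\infty$, the trace term in \eqref{eq:W} converges by dominated convergence. The pairing then converges separately, to the extended pairing of \cite[Remark 2.3]{ZJZ}, and
\[
W(u)=\frac12\|\cT(u)\|_{\cH}^2+\langle u,\cT(u)\rangle_{\cH}^{\mathrm{ext}}-\int_0^T\Tr Dh(v(t),t)\,dt .
\]
This is the formula of \cite{ZJZ}. In general only the difference in \eqref{eq:W} converges.
\end{remark}

\begin{remark}
Variable weights bring in two further classes of fields. If $h$ is $\cE$-valued and locally Lipschitz along $\cE$, let $L_r(u,t)$ be its Lipschitz constant on the open $\cE$-ball of radius $r$ about $u$. Then $\ell=\inf_{r>0}(L_r+\|h\|_{\cE}/r)$ is a weight. It is upper semicontinuous along $\cE$, so \eqref{eq:der} is again G\^ateaux differentiability.

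If $h\in W^{1,p}(\mu_0;\cH)$ with $1<p<\infty$, then Ambrosio, Bru\`e and Trevisan \cite[Section 4]{ABT} provide a weight $\ell\in L^p(\mu_0)$ for $\cE=\cV=\cH$. Approximate differentiability of $h$ and approximate continuity of $\ell$ on the fibers $u+\cH_n$ give \eqref{eq:der} almost everywhere. By H\"older's inequality, almost every trajectory of a flow with densities bounded in $L^{p/(p-1)}(\mu_0)$ then has finite action. Neither observation is used below.
\end{remark}

\section{Necessity of the Criterion}\label{sec:sharp}

In this section $\cV=\cH$ and $T=1$. Let $F:\Hu\to\cE$ be Borel. Suppose that, for some $L<\infty$ and $0\le\kappa<1$,
\begin{equation}\label{eq:mono}
\begin{gathered}
\|F(u)-F(w)\|_{\cE}\le L\|u-w\|_{\cE},\\
\langle F(u)-F(w),u-w\rangle_{\cE}\ge-\kappa\|u-w\|_{\cE}^2
\end{gathered}
\end{equation}
whenever $u-w\in\cE$. Every contraction along $\cE$ qualifies. The maps $f_t=I+tF$ are bijections and form the flow of $h(\cdot,t)=F\circ f_t^{-1}$. Its trajectories are straight lines, and $f=I+F$. Let $\Sigma$ be the set, of full measure, on which $F$ has a G\^ateaux derivative $DF$ along $\cE$. We call $DF(u)$ \emph{symmetric} if the matrix $\bigl(\xi_i(DF(u)\eta_j)\bigr)_{i,j}$ is symmetric, as it is for gradients along $\cH$.

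\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:mono}, and let
\begin{equation}\label{eq:Omega}
\Omega_F=\{u\in\Sigma:\ F(u)\in\cH,\ DF(u)|_{\cH}\in\HS\}.
\end{equation}
\begin{itemize}
\item[(i)] The set $\Omega_F$ is the set of initial values with finite action. With $B=DF|_{\cH}$, formulas \eqref{eq:deltan} and \eqref{eq:Lambda} define a positive function $\Lambda$ on $\Omega_F$, and $\mu_0(f(\Gamma))=\int_\Gamma\Lambda\,d\mu_0$ for every Borel $\Gamma\subset\Omega_F$.
\item[(ii)] Let $S$ be the set of $u\in\Sigma\setminus\Omega_F$ at which $DF(u)$ is symmetric or $DF(u)|_{\cH}\in\HS$. Then $f_\#(\mu_0|_S)\perp\mu_0$.
\end{itemize}
In particular, suppose that $DF$ is symmetric almost everywhere. Then the absolutely continuous part of $f_\#\mu_0$ is $f_\#(\mu_0|_{\Omega_F})$, and $f_\#\mu_0\ll\mu_0$ if and only if almost every trajectory has finite action.
\end{theorem}

For $\cE=\cH$, part (i) shows that absolute continuity in Kusuoka's contraction theorem survives when the Hilbert--Schmidt norm is only finite almost everywhere. Part (ii) has two close precedents. Kusuoka \cite{Kus03} studied singularity for nonlinear transformations containing a rotation. Bogachev and Kolesnikov \cite{BK} proved that the Hessian of an optimal transport potential is Hilbert--Schmidt when the density has finite Fisher information. Here the map is assumed Lipschitz, and nothing is assumed about the density.

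\begin{remark}
The exponent $2$ in the action cannot be increased. Take $\cE=\Hu$ and
\[
F=\frac12\sum_kk^{-1/2}\epsilon_k\sin(\xi_k/\epsilon_k)\,\eta_k ,
\]
with $\epsilon_k>0$ so small that $\mathcal C_0^{-1}F$ is bounded. The field $h$ is Lipschitz, $\mathcal C_0^{-1}h$ is bounded, and $Dh$ is bounded in every Schatten class $\mathfrak S_p$ with $p>2$. But $DF$ is diagonal and $\sum_kk^{-1}\cos^2(\xi_k/\epsilon_k)=\infty$ almost surely. Hence $f_\#\mu_0\perp\mu_0$.
\end{remark}

\section{A Gated Flow}\label{sec:example}

The following field is a network of infinite width in which large groups of units are switched on by rare events. It shows how the criterion can be checked without knowing the laws of $v(t)$, and it separates the criterion from the earlier hypotheses.

Split $\{2,3,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ of sizes $N_j=2^{j^2}$, so that $k>j$ for $k\in I_j$. Put $d_j(x)=\operatorname{dist}(x,2^{-j}\mathbb Z)$. Choose smooth $\chi_j:\mathbb R\to[0,1]$ with $|\chi_j'|\le2\cdot8^j$, equal to $1$ where $d_j\le8^{-j}$ and to $0$ where $d_j\ge2\cdot8^{-j}$. Let $\epsilon_k=16^{-k}\min\{1,\lambda_1,\dots,\lambda_k\}$ and $c\in\{0,1\}$. Define $h=\sum_{k\ge2}h_k\eta_k$ by
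\begin{equation}\label{eq:gated}
h_k=\epsilon_k\Bigl[\Bigl(\chi_j(\xi_j)+\frac1k\Bigr)\sin\frac{\xi_k}{\epsilon_k}+c\,\sin\frac{\xi_1}{\epsilon_k}\Bigr],\qquad k\in I_j .
\end{equation}

\begin{proposition}\label{prop:example}
The field \eqref{eq:gated} is Lipschitz on $\Hu$, and $f_\#\mu_0\sim\mu_0$ for every $T$. This follows from Corollary \ref{cor:lip} with $\cV=\Hu$, and also with $\cV=\cH$ when $c=0$. On the other hand:
\begin{itemize}
\item[(a)] The field has no Gaussian divergence in $L^1(\mu_0)$.
\item[(b)] The Hilbert--Schmidt norm on $\cH$ of its derivative lies in no $L^p(\mu_0)$ with $p>0$, and it is infinite on an $\cH$-dense subset of every coset $u+\cH$.
\item[(c)] If $c=1$, then $h$ agrees with no field in $W^{1,1}(\mu_0;\cH)$ or $\mathcal{HC}^1$ on any set of positive measure.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec:concl}

An f-CNF has a density relative to its Gaussian reference measure as soon as almost every trajectory has finite action. The density is given by the formula of \cite{ZJZ}, with the pairing and the trace renormalized together. A posterior built on such a prior can therefore be written relative to $\mu_0$, as the preconditioned Crank--Nicolson sampler in \cite{ZJZ} requires. The criterion is exact for the symmetric straight-line flows of Section \ref{sec:sharp}. We do not know an exact criterion for general Lipschitz flows, which would have to allow for measure-preserving rotations and for cancellation in time.

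\appendix

\section{Measure Equivalence and Radon--Nikodym Derivatives}

\subsection{Determinants and Finite-Dimensional Fibers}\label{app:tools}

We use three standard facts.

First, $\detr(I+B)=\det(I+B)e^{-\Tr B}$ for $B$ of finite rank. This function extends continuously to $\HS$, and it vanishes exactly when $I+B$ is not injective \cite[Chapter 9]{Sim}. The eigenvalues $\zeta_i$ of a matrix satisfy Schur's inequality: $\sum|\zeta_i|^2$ is at most its squared Hilbert--Schmidt norm, for any inner product. Also $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le\frac12$. Hence a linear map $C$ of $\cH_n$ whose operator norm in $\cE$ is at most $\frac12$ satisfies
\begin{equation}\label{eq:det}
\det(I+C)\ge\exp\bigl(\Tr C-\|C\|_2^2\bigr).
\end{equation}
Only eigenvalues enter here, which is why $\cE$ and $\cV$ may differ from $\cH$.

Second, let $\Psi:K\to\cH_n$ be Borel. Suppose that on each set $K\cap(u+\cH_n)$ the map $\Psi$ is Lipschitz and $I+\Psi$ is injective. Let $\Psi'$ be the fiber derivative. Then for Borel $\varphi\ge0$,
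\begin{equation}\label{eq:area}
\int_K\varphi(u+\Psi)\,|\det(I+\Psi')|\,e^{-\langle\Pi_nu,\Psi\rangle_{\cH}-\frac12\|\Psi\|_{\cH}^2}\,d\mu_0\le\int_{\Hu}\varphi\,d\mu_0 .
\end{equation}
Indeed, $\mu_0$ is the product of the standard Gaussian measure on $\cH_n$ and a measure on $\ker\Pi_n$. On each fiber, the area formula \cite[3.2.5]{Fed} identifies the left side with the Gaussian integral of $\varphi$ over the image of $I+\Psi$.

Third, a Borel map $\Hu\to\cE$ that is Lipschitz along $\cE$ is G\^ateaux differentiable along $\cE$ on a Borel set of full measure; see \cite[Section 5.11]{Bog}. This is Rademacher's theorem for Hilbert-valued maps on the fibers $u+\cH_n$, together with the density of $\bigcup_n\cH_n$ in $\cE$.

\subsection{Proof of Lemma \ref{lem:layer}}

\begin{proof}
\textbf{Step 1: an exponential inequality.}
By (a) and (b), for almost every $u\in K$ and all $n$, the map $\Pi_nB(u)|_{\cH_n}$ has operator norm at most $\frac12$ in $\cE$. For $m<n$ put
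\[
Z_{m,n}=\delta_nF-\delta_mF,\qquad Q_m=\tfrac12\|(I-\Pi_m)F\|_{\cH}^2+\|(I-\Pi_m)B\|_2^2 .
\]
Then $Q_m\to0$ at every point of $K$. Choose Borel sets $K_m$ depending only on $\xi_1,\dots,\xi_m$ with $\mu_0(K\triangle K_m)\to0$.

Let $\Psi=\pm(\Pi_n-\Pi_m)F$. By (a), $I+\Psi$ is injective on each fiber. It leaves the first $m$ coordinates unchanged, so $1_{K_m}(u+\Psi(u))=1_{K_m}(u)$. Apply \eqref{eq:area} with $\varphi=1_{K_m}$, and apply \eqref{eq:det} to $\Psi'=\pm(\Pi_n-\Pi_m)B|_{\cH_n}$. This gives
\begin{equation}\label{eq:exp}
\int_{K\cap K_m}\exp(\pm Z_{m,n}-Q_m)\,d\mu_0\le\mu_0(K_m).
\end{equation}

\textbf{Step 2: convergence of $\delta_nF$.}
Averaging \eqref{eq:exp} over the two signs yields
\[
\int_{K\cap K_m}(\cosh Z_{m,n}-1)\,e^{-Q_m}d\mu_0\le r_m:=\mu_0(K_m)-\int_{K\cap K_m}e^{-Q_m}d\mu_0 .
\]
Both terms in $r_m$ tend to $\mu_0(K)$, so $r_m\to0$. The integrand on the left is nonnegative. Hence, for $\varepsilon>0$,
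\[
\sup_{n>m}\mu_0\bigl(K\cap\{|Z_{m,n}|>\varepsilon\}\bigr)\le\mu_0(K\setminus K_m)+\mu_0\bigl(K\cap\{Q_m>1\}\bigr)+\frac{e\,r_m}{\cosh\varepsilon-1}.
\]
The right side tends to zero. Thus $\delta_nF$ is Cauchy in measure on $K$, and it has a finite limit $\delta F$.

\textbf{Step 3: passage to the limit.}
With $\Psi=\Pi_nF$, inequality \eqref{eq:area} reads $\int_K\varphi(u+\Pi_nF)\Lambda_n\,d\mu_0\le\int\varphi\,d\mu_0$, where
\[
\Lambda_n=\detr(I+\Pi_nB\Pi_n)\exp\bigl(\delta_nF-\tfrac12\|\Pi_nF\|_{\cH}^2\bigr).
\]
By Step 2 and the continuity of $\detr$, a subsequence of $\Lambda_n$ converges to $\Lambda$ almost everywhere on $K$. By \eqref{eq:det}, $\detr(I+B)\ge\exp(-\|B\|_2^2)>0$ almost everywhere.

Fatou's lemma now gives \eqref{eq:sub} for bounded continuous $\varphi\ge0$. It extends to indicators of open sets by monotone convergence. It then extends to indicators of Borel sets by the outer regularity of $\mu_0$, and so to all Borel $\varphi\ge0$.
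\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We apply Lemma \ref{lem:layer} on short time intervals, once forward and once backward. For $v\in\cX$ write $\ell_v(t)=\ell(v(t),t)$ and $A_v(t)=Dh(v(t),t)$.

\textbf{Step 1: uniqueness and measurability.}
For $v\in\cX$, the velocity is Bochner integrable in $\cH$, and hence in $\cE$. Suppose $v,w\in\cX$ and $v(a)-w(a)\in\cE$ for some $a$. Then $v-w$ is absolutely continuous in $\cE$, and \eqref{eq:weight} with Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\|v(t)-w(t)\|_{\cE}\le\|v(a)-w(a)\|_{\cE}\exp\Bigl|\int_a^t(\ell_v+\ell_w)\Bigr| .
\end{equation}
In particular, each evaluation map $v\mapsto v(t)$ is injective on $\cX$.

By Fubini's theorem the action is a Borel function on $C([0,T];\Hu)$. The integral equation need only be checked at rational times, so $\cX$ is Borel. By the Lusin--Souslin theorem, each evaluation map is a Borel isomorphism of $\cX$ onto a Borel set. This proves the assertions about $\Omega$, $\Omega'$ and $f$. It also allows us to define finite measures on $\cX$ by
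\[
P_t(\Gamma)=\mu_0\bigl(\{v(t):v\in\Gamma\}\bigr).
\]
The maps $v\mapsto\ell_v\in L^1(0,T)$ and $v\mapsto A_v\in L^1(0,T;\HS)$ are Borel. Indeed, the targets are separable, and the distance to any fixed element is Borel by Fubini's theorem.

For an interval $J=[a,b]\subset[0,T]$ put
\[
W_n^J(v)=\tfrac12\|\Pi_nv(b)\|_{\cH}^2-\tfrac12\|\Pi_nv(a)\|_{\cH}^2-\int_J\Tr(\Pi_nA_v(t))\,dt .
\]
This is additive in $J$. It suffices to show that $W_n^{[0,T]}$ converges in $P_0$-measure to a finite limit $W$, and that $P_T=e^{-W}P_0$. These two statements are \eqref{eq:W} and \eqref{eq:cov}.

\textbf{Step 2: the linearized equation.}
Fix $J=[a,b]$ and $v\in\cX$, and write $A=A_v$. Let $M(t)$ solve $\dot M=AM$, $M(a)=I$, in the bounded operators on $\cV$. By Gronwall's lemma, $M-I$ belongs to $C(J;\HS)$ and depends continuously on $A\in L^1(J;\HS)$. For $u=v(a)$ define
\[
F(u)=v(b)-v(a)\in\cH,\qquad B(u)=M(b)-I=\int_JAM\,dt\in\HS .
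\]
These are Borel functions of $u$. We claim that
\begin{equation}\label{eq:liouville}
\detr(I+B)=\exp\Bigl(-\int_J\Tr\bigl(A(M-I)\bigr)\,dt\Bigr).
\end{equation}
If $A$ is replaced by $\Pi_nA\Pi_n$, this follows from Liouville's formula $\det M(b)=\exp\int_J\Tr A\,dt$. The general case follows by letting $n\to\infty$.

With $\delta_nF$ as in \eqref{eq:deltan}, expanding the square in $W_n^J$ gives
\[
W_n^J+\delta_nF=\tfrac12\|\Pi_nF\|_{\cH}^2+\int_J\Tr\bigl(\Pi_nA(M-I)\bigr)\,dt .
\]
The last integrand is bounded in absolute value by $\|A\|_2\|M-I\|_2$. Dominated convergence and \eqref{eq:liouville} show that, for every $v\in\cX$,
\begin{equation}\label{eq:link}
W_n^J+\delta_nF\longrightarrow\tfrac12\|F\|_{\cH}^2-\log\detr(I+B).
\end{equation}

\textbf{Step 3: condition (a).}
Divide $[0,T]$ into $2^N$ equal intervals. Let $\cX_N$ be the set of $v\in\cX$ such that $\int_J\ell_v\le\frac15$ on each of them. These Borel sets increase to $\cX$. Fix $N$ and one such interval $J=[a,b]$. Put $K=\{v(a):v\in\cX_N\}$, and let $F$ and $B$ be as in Step 2. For $u,w\in K$ with $u-w\in\cE$, inequalities \eqref{eq:weight} and \eqref{eq:gronwall} give
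\[
\|F(u)-F(w)\|_{\cE}\le(e^{2/5}-1)\|u-w\|_{\cE}\le\tfrac12\|u-w\|_{\cE}.
\]

\textbf{Step 4: condition (b).}
By Lusin's theorem, $K$ is covered up to a null set by countably many compact subsets $K'$ on which $v(a)\mapsto\ell_v\in L^1$ is continuous. Fix such a set $K'$ and an integer $n$. Almost every $u\in K'$ is a density point of $K'$ within $u+\cH_n$. It therefore suffices to show that $F$ has derivative $B(u)$ at each $u\in K'$ relative to $K'\cap(u+\cH_n)$.

By compactness of the unit sphere of $\cH_n$, this reduces to the following claim. If $u_j=u+s_jk_j\in K'$, where $s_j\downarrow0$ and $k_j\to k$ in $\cH_n$, then along a subsequence
\begin{equation}\label{eq:claim}
\frac{F(u_j)-F(u)}{s_j}\to B(u)k\quad\text{in }\cE .
\end{equation}
Let $v_j$ and $v$ be the trajectories through $u_j$ and $u$ at time $a$. Pass to a subsequence along which $\ell_{v_j}\to\ell_v$ almost everywhere, with an integrable majorant. Put
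\[
w_j=\frac{v_j-v}{s_j},\qquad m(t)=M(t)k\in\cV,\qquad d(t)=\limsup_j\|w_j(t)-m(t)\|_{\cE}.
\]
By \eqref{eq:gronwall} the $w_j$ are uniformly bounded in $\cE$ on $J$. So $d$ is bounded, and by \eqref{eq:weight} the functions $\|\dot w_j-\dot m\|_{\cE}$ have an integrable majorant.

For almost every $t$ we may apply \eqref{eq:der} at $(v(t),t)$ in the direction $m(t)$. Let $m_j\to m(t)$ be the resulting vectors for $s=s_j$, and put $y_j=v(t)+s_jm_j$. By \eqref{eq:weight},
\begin{align*}
\|\dot w_j(t)-\dot m(t)\|_{\cE}\le{}&\bigl(\ell_{v_j}(t)+\ell(y_j,t)\bigr)\|w_j(t)-m_j\|_{\cE}\\
&+\Bigl\|\frac{h(y_j,t)-h(v(t),t)}{s_j}-A_v(t)m(t)\Bigr\|_{\cE}.
\end{align*}
Hence $\limsup_j\|\dot w_j(t)-\dot m(t)\|_{\cE}\le2\ell_v(t)d(t)$. Since $d(a)=0$, the reverse Fatou lemma gives $d(t)\le2\int_a^t\ell_v\,d$. By Gronwall's lemma, $d=0$. Thus $w_j(b)-k_j\to M(b)k-k$, which is \eqref{eq:claim}.

\textbf{Step 5: conclusion.}
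Lemma \ref{lem:layer} now applies. By \eqref{eq:link}, $W_n^J$ converges in $P_a$-measure on $\cX_N$ to $W^J=-\log\Lambda$. For Borel $\Gamma\subset\cX_N$, take $\varphi$ in \eqref{eq:sub} to be the indicator of $\{v(b):v\in\Gamma\}$. We obtain
\begin{equation}\label{eq:fwd}
e^{-W^J}P_a\le P_b\quad\text{on }\cX_N .
\end{equation}
Steps 2--4 apply equally to the reversed curves $v(a+b-t)$ on $J$, which solve the ODE with field $-h(\cdot,a+b-t)$. Reversal changes the sign of $W_n^J$. So $-W_n^J$ converges in $P_b$-measure on $\cX_N$ to a finite limit $\widetilde W^J$, and
\begin{equation}\label{eq:bwd}
e^{-\widetilde W^J}P_b\le P_a\quad\text{on }\cX_N .
\end{equation}
By \eqref{eq:fwd} and \eqref{eq:bwd}, the measures $P_a$ and $P_b$ are equivalent on $\cX_N$. They therefore define the same convergence in measure, and $\widetilde W^J=-W^J$ almost everywhere. The two inequalities then combine to give $P_b=e^{-W^J}P_a$ on $\cX_N$.

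Apply this to all $2^N$ intervals. On $\cX_N$, the sum $W_n^{[0,T]}=\sum_JW_n^J$ converges in $P_0$-measure to $W=\sum_JW^J$, and $P_T=e^{-W}P_0$. Since $\cX_N\uparrow\cX$ and $P_0$ is finite, both statements hold on $\cX$. This proves \eqref{eq:W} and \eqref{eq:cov}.

By \eqref{eq:cov}, $f_\#(\mu_0|_\Omega)=e^{W\circ f^{-1}}\mu_0|_{\Omega'}$ and $\mu_0(\Omega')=\int_\Omega e^{-W}d\mu_0$. The remaining assertions follow.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lip}}

\begin{proof}
Let $f_t$ be the flow from time $0$ to time $t$. By Gronwall's lemma,
\[
\|f_t(u)-f_t(w)\|_{\Hu}\ge e^{-LT}\|u-w\|_{\Hu},\qquad\operatorname{Lip}(f_t-f_s)\le Le^{LT}|t-s| .
\]
For almost every $u$, all the maps $f_t$ with rational $t$ are G\^ateaux differentiable at $u$. By the second estimate the same is then true for every $t$, and $M(t)=Df_t(u)$ is Lipschitz in $t$ in the operator norm. By the first estimate, $M(t)$ is bounded below by $e^{-LT}$. Since $M(0)=I$, a Neumann series applied on successive intervals of a fixed small length shows that every $M(t)$ is invertible.

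The map $h(\cdot,t)\circ f_t$ is also Lipschitz. By Fubini's theorem, for almost every $u$ it has a G\^ateaux derivative $R(t)$ at $u$ for almost every $t$. For $k\in\Hu$ we have $f_t(u+sM(t)^{-1}k)=f_t(u)+sk+o(s)$. As $h$ is Lipschitz,
\[
h(f_t(u)+sk,t)=h(f_t(u),t)+sR(t)M(t)^{-1}k+o(s).
\]
This proves the first assertion for initial values. Reversing time proves it for terminal values.

Now take $\cE=\Hu$ and $\ell=L/2$. Let $\mathcal D$ be the set on which the G\^ateaux derivative exists and restricts to an element of $\HS$. Both conditions can be tested on countably many directions, so $\mathcal D$ and $Dh$ are Borel. The action equals \eqref{eq:simple} plus $LT/2$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\textbf{Step 1: proof of (i).}
On each coset of $\cE$, the map $f_t$ is $(1+L)$-Lipschitz and $(1-\kappa)$-strongly monotone. For $\alpha=(1-\kappa)/(1+L)^2$, the map $u\mapsto u-\alpha(f_t(u)-y)$ is therefore a contraction of $y+\cE$. Its fixed point is $f_t^{-1}(y)$. Thus $f_t^{-1}$ exists, is jointly Borel, and is monotone and $(1-\kappa)^{-1}$-Lipschitz along $\cE$. Consequently $h$ has a constant weight, and the only solution starting at $u$ whose velocity is integrable in $\cE$ is $t\mapsto f_t(u)$.

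Let $u\in\Sigma$ and $B=DF(u)$. The operator $I+tB$ is coercive on $\cE$, hence invertible. Since $f_t^{-1}$ is Lipschitz, it has the G\^ateaux derivative $(I+tB)^{-1}$ at $f_t(u)$. So $h$ has the G\^ateaux derivative $A(t)=B(I+tB)^{-1}$ there. We take $\mathcal D$ to consist of the points $(f_t(u),t)$ with $u\in\Sigma$ and $A(t)|_{\cH}\in\HS$.

If $B|_{\cH}\in\HS$, then $I+tB$ is invertible on $\cH$ by the Fredholm alternative, and $t\mapsto A(t)|_{\cH}$ is continuous in $\HS$. Conversely, $I-tA(t)$ is injective and $B=A(t)(I-tA(t))^{-1}$, so $A(t)|_{\cH}\in\HS$ implies $B|_{\cH}\in\HS$. The velocity of the trajectory is $F(u)$. Hence $\Omega=\Omega_F$.

The linearized equation has the solution $M(t)=I+tB$. By Theorem \ref{thm:main} and \eqref{eq:link} with $J=[0,1]$, the functions $\delta_nF$ converge in measure on $\Omega_F$, and $\Lambda=e^{-W}$. This proves (i).

\textbf{Step 2: two Jacobians at the midpoint.}
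We move halfway along the line from each of its ends. The use of the midpoint is suggested by McCann's displacement convexity \cite{McC}. Let $\widetilde F=f^{-1}-I$, so that $\widetilde F(f(u))=-F(u)$. Since $f$ and $f^{-1}$ are monotone, both $I+\frac12\Pi_nF$ and $I+\frac12\Pi_n\widetilde F$ are strictly monotone on each fiber $u+\cH_n$, and hence injective there.

Let $J_n$ and $\widetilde J_n$ be the corresponding integrands in \eqref{eq:area} for $\varphi=1$. We define them through the G\^ateaux derivatives of $F$ and $\widetilde F$ wherever these exist. Then
\begin{equation}\label{eq:markov}
\int J_n\,d\mu_0\le1,\qquad\int\widetilde J_n\,d\mu_0\le1 .
\end{equation}
For $u\in\Sigma$ put $M=I+DF(u)$, $M_n=\Pi_nM|_{\cH_n}$ and $\widetilde M_n=\Pi_nM^{-1}|_{\cH_n}$. In the product of the two Jacobians the terms $\langle\Pi_nu,\Pi_nF(u)\rangle_{\cH}$ cancel, and
\begin{equation}\label{eq:product}
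J_n(u)\widetilde J_n(f(u))=\Delta_n\exp\bigl(\tfrac14\|\Pi_nF(u)\|_{\cH}^2\bigr),\quad\Delta_n=\Bigl|\det\frac{I+M_n}2\det\frac{I+\widetilde M_n}2\Bigr| .
\end{equation}

\textbf{Step 3: the product \eqref{eq:product} tends to infinity on $S$.}
Suppose first that $u\in S$ and $B=DF(u)|_{\cH}\in\HS$. Then $F(u)\notin\cH$. The operator $\widetilde B=(I+B)^{-1}-I$ lies in $\HS$, and $B+\widetilde B=-B\widetilde B$ is trace class. Hence
\[
\Delta_n\to\bigl|\detr(I+\tfrac12B)\detr(I+\tfrac12\widetilde B)\bigr|\,e^{-\frac12\Tr(B\widetilde B)} .
\]
The limit is positive, because $I+\frac12B$ and $I+\frac12\widetilde B=(I+\frac12B)(I+B)^{-1}$ are injective. So \eqref{eq:product} diverges.

Suppose next that $u\in S$ and $DF(u)$ is symmetric. Then $M_n$ is self-adjoint for the inner product of $\cH$. Its eigenvalues $a_1,\dots,a_n$ lie in $[1-\kappa,1+L]$ by \eqref{eq:mono}. Since this holds for every $n$, the operator $M$ restricts to a bounded self-adjoint operator on $\cH$ with spectrum in that interval. For $k\in\cH_n$,
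\[
\langle M^{-1}k,k\rangle_{\cH}=\sup_{z\in\cH}\bigl(2\langle k,z\rangle_{\cH}-\langle Mz,z\rangle_{\cH}\bigr)\ge\langle M_n^{-1}k,k\rangle_{\cH},
\]
as one sees by restricting $z$ to $\cH_n$. Thus $\widetilde M_n\ge M_n^{-1}$, and
\[
\Delta_n\ge\prod_{i=1}^n\frac{(1+a_i)^2}{4a_i}=\prod_{i=1}^n\Bigl(1+\frac{(a_i-1)^2}{4a_i}\Bigr)\ge1+\frac{\|M_n-I\|_2^2}{4(1+L)} .
\]
Since $u\notin\Omega_F$, at least one of the nondecreasing sequences $\|M_n-I\|_2$ and $\|\Pi_nF(u)\|_{\cH}$ is unbounded. So \eqref{eq:product} diverges in this case too.

\textbf{Step 4: proof of (ii).}
If $f_\#(\mu_0|_S)$ were not singular, there would be a Borel set $\Gamma\subset S$ with $\mu_0(\Gamma)>0$ and $f_\#(\mu_0|_\Gamma)\ll\mu_0$. By \eqref{eq:markov} and Markov's inequality, the sequences $J_n$ and $\widetilde J_n$ are bounded in $\mu_0$-measure. By absolute continuity, $\widetilde J_n\circ f$ is bounded in measure on $\Gamma$. Hence so is the product \eqref{eq:product}, which contradicts Step 3.

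If $DF$ is symmetric almost everywhere, then $\Omega_F\cup S$ has full measure. The last assertion of the theorem follows from (i) and (ii).
\end{proof}

\section{Verification of the Gated Flow}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Write $\partial_i$ for the derivative in the direction $\eta_i$, and $\mathbb E$ for integration against $\mu_0$.

\textbf{Part 1: finite action.}
The matrix $(\partial_ih_k)$ is the sum of three terms.
\begin{itemize}
\item A diagonal term, with entries $(\chi_j(\xi_j)+1/k)\cos(\xi_k/\epsilon_k)$ for $k\in I_j$.
\item The sum over $j$ and $k\in I_j$ of the rank-one operators
\[
z\mapsto\epsilon_k\chi_j'(\xi_j)\sin(\xi_k/\epsilon_k)\,\xi_j(z)\,\eta_k .
\]
The $k$th has norm at most $2^{1-k}$ on $\cH$ and at most $2^{1-k}\lambda_k^{1/2}$ on $\Hu$.
\item The rank-one operator $z\mapsto c\,\xi_1(z)\sum_{k\ge2}\cos(\xi_1/\epsilon_k)\eta_k$. Its norm on $\Hu$ is at most $c\,(\sum_k\lambda_k/\lambda_1)^{1/2}$.
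\end{itemize}
The smooth maps $\Pi_nh$ are therefore uniformly Lipschitz on $\Hu$, and so $h$ is Lipschitz. For each stated choice of $\cV$, at every point of differentiability,
\[
\|h\|_{\cH}+\|Dh\|_2\le C+\Bigl(\sum_jN_j\chi_j(\xi_j)^2\Bigr)^{1/2}.
\]
Let $u$ be the initial or the terminal value of a solution $v$. Then $|\xi_j(v(t))-\xi_j(u)|\le3T8^{-j}$ for all $t$. So $\chi_j(\xi_j(v(t)))$ vanishes for all $t$ unless $d_j(\xi_j(u))\le(2+3T)8^{-j}$. This event has probability $O(4^{-j})$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Thus \eqref{eq:simple} is finite for almost every initial value and almost every terminal value, and Corollary \ref{cor:lip} gives equivalence.

\textbf{Part 2: proof of (a).}
Put
\[
Z_j=N_j^{-1/2}\sum_{k\in I_j}\Bigl(\cos\frac{\xi_k}{\epsilon_k}-\mathbb E\cos\frac{\xi_k}{\epsilon_k}\Bigr),\qquad R_j=N_j^{-1}\sum_{k\in I_j}\sin^2\frac{\xi_k}{\epsilon_k}.
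\]
Then $\mathbb EZ_j^2\le1$, and $R_j\to\frac12$ in probability. The coordinates in $I_j$ are independent of $\xi_1$ and $\xi_j$. Also $\mu_0(\chi_j(\xi_j)=1)\ge c_14^{-j}$ for some $c_1>0$.

Let $\varphi_j=\arctan Z_j$. In $\sum_kh_k\partial_k\varphi_j$ the terms containing $c$ have mean zero, being odd in $\xi_1$. The terms containing $1/k$ are nonpositive. Hence, for large $j$ and some $c_2>0$,
\[
-\mathbb E\sum_kh_k\partial_k\varphi_j\ge N_j^{1/2}\,\mathbb E\chi_j(\xi_j)\;\mathbb E\frac{R_j}{1+Z_j^2}\ge c_2\,4^{-j}N_j^{1/2}\to\infty .
\]
If $h$ had a divergence $\beta\in L^1(\mu_0)$, the left side would equal $\mathbb E[\varphi_j\beta]\le\frac\pi2\|\beta\|_{L^1}$.

\textbf{Part 3: proof of (b).}
The squared Hilbert--Schmidt norm on $\cH$ is at least
\[
\sum_k(\partial_kh_k)^2\ge\chi_j(\xi_j)^2N_j(1-R_j).
\]
For large $j$, the $p$th moment of the norm is therefore at least a positive constant times $4^{-j}N_j^{p/2}$, which is unbounded.

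Next fix $u$ and $m\ge2$. For each $i\ge m$, move $\xi_i(u)$ to a nearest point of $2^{-i}\mathbb Z$, and from there to a nearest point of $2\pi\epsilon_i\mathbb Z$. Since $\pi\epsilon_i\le8^{-i}$, the coordinate moves by at most $2^{-i}$, and at the new point $\chi_i(\xi_i)=\cos(\xi_i/\epsilon_i)=1$. The new point is within $\cH$-distance $2^{1-m}$ of $u$. There $\partial_kh_k\ge1$ for all large $k$, so the norm is infinite.

\textbf{Part 4: proof of (c).}
If $c=1$, then $\partial_1h_k=\cos(\xi_1/\epsilon_k)$ for $k\notin I_1$. By the Riemann--Lebesgue lemma, the average of $\cos^2(\xi_1/\epsilon_k)$ over any set of positive measure tends to $\frac12$. So this sequence tends to zero only on a null set, and $\sum_k(\partial_1h_k)^2=\infty$ almost everywhere.

For a field in $W^{1,1}(\mu_0;\cH)$ or $\mathcal{HC}^1$, the corresponding sum is finite almost everywhere. If such a field agreed with $h$ on a set of positive measure, the derivatives of their coordinates along $\eta_1$ would agree almost everywhere on that set. This is a contradiction.
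\end{proof}

\begin{thebibliography}{99}

\bibitem{ABT} L. Ambrosio, E. Bru\`e and D. Trevisan, \emph{Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $\mathrm{RCD}(K,\infty)$ spaces}, Adv. Math. \textbf{339} (2018), 426--452.

\bibitem{AF} L. Ambrosio and A. Figalli, \emph{On flows associated to Sobolev vector fields in Wiener spaces: an approach \`a la DiPerna--Lions}, J. Funct. Anal. \textbf{256} (2009), 179--214.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BK} V. I. Bogachev and A. V. Kolesnikov, \emph{Sobolev regularity for the Monge--Amp\`ere equation in the Wiener space}, Kyoto J. Math. \textbf{53} (2013), 713--738.

\bibitem{BMW} V. I. Bogachev and E. Mayer-Wolf, \emph{Absolutely continuous flows generated by Sobolev class vector fields in finite and infinite dimensions}, J. Funct. Anal. \textbf{167} (1999), 1--68.

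\bibitem{CJMO} A. Clop, R. Jiang, J. Mateu and J. Orobitg, \emph{Flows for non-smooth vector fields with subexponentially integrable divergence}, J. Differential Equations \textbf{261} (2016), 1237--1263.

\bibitem{CDL} G. Crippa and C. De Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math. \textbf{616} (2008), 15--46.

\bibitem{Cru} A. B. Cruzeiro, \emph{\'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires}, J. Funct. Anal. \textbf{54} (1983), 206--227.

\bibitem{FL} S. Fang and D. Luo, \emph{Transport equations and quasi-invariant flows on the Wiener space}, Bull. Sci. Math. \textbf{134} (2010), 295--328.

\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{FU} D. Feyel and A. S. \"Ust\"unel, \emph{Log-concave measures}, arXiv:1005.5127.

\bibitem{Haj} P. Haj\l asz, \emph{Sobolev spaces on an arbitrary metric space}, Potential Anal. \textbf{5} (1996), 403--415.

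\bibitem{Kus} S. Kusuoka, \emph{The nonlinear transformation of Gaussian measure on Banach space and its absolute continuity (I)}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. \textbf{29} (1982), 567--597.

\bibitem{Kus03} S. Kusuoka, \emph{Nonlinear transformation containing rotation and Gaussian measure}, J. Math. Sci. Univ. Tokyo \textbf{10} (2003), 1--40.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.

\bibitem{McC} R. J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math. \textbf{128} (1997), 153--179.

\bibitem{Pet} G. Peters, \emph{Anticipating flows on the Wiener space generated by vector fields of low regularity}, J. Funct. Anal. \textbf{142} (1996), 129--192.

\bibitem{Ram} R. Ramer, \emph{On nonlinear transformations of Gaussian measures}, J. Funct. Anal. \textbf{15} (1974), 166--187.

\bibitem{Sim} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

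\bibitem{SvW} O. G. Smolyanov and H. von Weizs\"acker, \emph{Differentiable families of measures}, J. Funct. Anal. \textbf{118} (1993), 454--476.

\bibitem{Stu} A. M. Stuart, \emph{Inverse problems: a Bayesian perspective}, Acta Numer. \textbf{19} (2010), 451--559.

\bibitem{Tre} D. Trevisan, \emph{Lagrangian flows driven by $BV$ fields in Wiener spaces}, Probab. Theory Related Fields \textbf{163} (2015), 123--147.

\bibitem{Ust} A. S. \"Ust\"unel, \emph{Analysis on Wiener space and applications}, arXiv:1003.1649.

\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai, \emph{Transformation of Measure on Wiener Space}, Springer, 2000.

\bibitem{ZJZ} Y. Zhao, J. Jia and T. Zhou, \emph{Learning informative prior with infinite-dimensional continuous normalizing flow for Bayesian inverse problem}, arXiv:2609.03343.

\end{thebibliography}

\end{document}
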